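# ON THE NUMBER OF ROUNDS NEEDED TO CHOOSE A NEARLY OPTIMAL TECHNOLOGY

Claude

*Autonomous unpublished manuscript*

This paper asks whether richer messages could shorten Weitzman's decentralized methods for finding a least cost technology. There are $n$ departments and no joint production. Every commodity can be bought at a price of at most one, and every activity uses at most $\beta<1$ units of input per unit of output. After $t$ rounds of simultaneous messages, successive approximations brings all unit costs within $\beta^{t+1}$ of the optimum. We show that, for fixed $\beta$ and $t$ and growing $n$, no procedure exchanging $e^{o(n)}$ bits has an asymptotically better worst-case guarantee, whatever its messages contain and even if it randomizes. With $m$ activities per department, where $m$ is large but at most a small exponential in $n$, improving the guarantee by any fixed factor takes $nm$ bits, up to logarithmic factors. That many bits also suffice to finish in one round. If $\beta$ may approach one and $m$ is unrestricted, constant accuracy with polynomially many bits requires $\Omega((n/\log n)^{1/3})$ rounds.

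## 1. The Basic Model

We work with the production system of Weitzman [18]. There are $n\ge2$ commodities, and department $i$ is responsible for commodity $i$. It has a list of at most $m$ activities, known only to itself. An activity is a pair $(c,p)$, where $c\ge0$ is the direct cost and $p\ge0$ is the column vector of inputs per unit of output.

Write $|p|=\sum_jp_j$. The symbol $\mathbf 1$ denotes the row vector of ones, $\|\cdot\|$ is the maximum norm, and vector inequalities hold component by component. We make two assumptions.¹

(i) Every list contains a purchasing activity $(c,0)$ with $c\le1$.

(ii) Every activity has $|p|\le\beta$, where $0<\beta<1$. We put $H=1/(1-\beta)$.

A "technology" consists of one activity from each list. If $c$ is its row of direct costs and $P$ its matrix of inputs, its unit costs solve $\pi=c+\pi P$. For a price vector $x$, let

$$T_i(x)=\min\{c+xp \mid (c,p)\text{ is on list } i\}.$$

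The map $T$ is monotone and is a $\beta$-contraction in the maximum norm. Its fixed point $\pi^*$ is the unit cost vector of an optimal technology. We have $0\le\pi^*\le\mathbf 1$, and every technology has $\pi\ge\pi^*$. We call $\|\pi-\pi^*\|$ the "excess" of the technology.

A "procedure" with $t$ rounds and $B$ bits operates as follows. In each round all departments simultaneously post binary messages of prescribed lengths. A message may be any function of the sender's list, the messages of earlier rounds, and a common random string. At most $B$ bits are posted altogether. After round $t$, each department selects an activity on the basis of its list, the full record, and the random string.

Computation is free. A center need not be modeled separately, since whatever it might calculate from the record can be calculated by everyone. A procedure "attains $\varepsilon$" if its expected excess is at most $\varepsilon$ in every system with the given $n$, $m$ and $\beta$.

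The methods of [18] use very short messages. Under successive approximations a department posts one price per round, and under activity iteration it posts one activity. One might hope to shorten the planning process by asking for more, such as alternative activities, elasticities, or responses to many trial prices. Our main result, Theorem 1, limits what any such scheme can gain in the worst case.²

For fixed $\beta$ and $t$, Theorems 2 and 3 show that this limit is correct up to logarithmic factors. Theorem 4 lets $\beta$ and the accuracy vary with $n$. Theorem 5 treats deterministic procedures that are guided by a single price list.

> ¹ Assumption (ii) is not made in [18]. It turns the system into a discounted Markov decision problem, in which successive approximations is value iteration and activity iteration with cheapest activities is policy iteration [17]. Our upper bounds need it. Our lower bounds apply a fortiori to the larger class. A direct cost on a producing activity may be read as a purchase of labor, which is not counted in $|p|$. Free goods are admitted for convenience and are removed in Section 6.
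>
> ² The closest lower bounds for discounted problems known to us are those of Goyal and Grand-Clément [7] and Lee and Ryu [11]. They establish a rate of order $\beta^t$ for methods whose iterates are confined to a span of earlier iterates and their images under $T$. This restriction excludes activity iteration, Malinvaud's procedure [12], and other methods that use the reported coefficients. The bounds of Fearnley [5] and of Zhong and Ye [19] concern policy iteration alone. In economics, Nisan and Segal [14] bound the total communication needed for efficient allocation by way of supporting prices. Dobzinski, Nisan and Oren [4] and Assadi [1] study rounds in combinatorial auctions, where the lower bounds are at most logarithmic.

## 2. What Prices Alone Can Achieve

The following estimates are standard [17]. We include the proof in order to account for rounding.

*Lemma 1:* (a) Let $y\le\mathbf 1$ be a publicly known vector with $T(y)\le y\le\pi^*+e\mathbf 1$, and let $1/\delta$ be a positive integer. Then $r\ge0$ rounds, with $\lceil\log_2(1+1/\delta)\rceil$ bits per department in each, yield an excess of at most $\beta^{r+1}e+\delta H$.

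(b) A technology that is cheapest at prices $x$ has excess at most $2\beta H\|x-\pi^*\|$.

*Proof:* For (a), department $i$ posts $T_i(y)$, rounded up to a multiple of $\delta$. Let $y_i'$ be the smaller of this number and $y_i$. Then $T(y)\le y'\le y$, so that $T(y')\le y'$. Also $y'\le\pi^*+(\beta e+\delta)\mathbf 1$.

After $r$ such rounds the current vector $y$ satisfies $T(y)\le y\le\pi^*+(\beta^re+\delta H)\mathbf 1$. Each department now selects its cheapest activity at $y$, so that $c+yP=T(y)\le y$. Iterating the monotone map $x\mapsto c+xP$ from $y$ gives $\pi\le T(y)$, which proves (a).

For (b), put $a=\|x-\pi^*\|$. Then

$$c+\pi^*P\le T(x)+\beta a\mathbf 1\le\pi^*+2\beta a\mathbf 1 .$$

Hence $\pi-\pi^*=(c+\pi^*P-\pi^*)(I-P)^{-1}\le2\beta aH\mathbf 1$. ∎

We may always begin with $y=\mathbf 1$ and $e=1$. Apart from rounding, then, $t$ rounds of successive approximations guarantee an excess of at most $\beta^{t+1}$.

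## 3. A Family of Slow Production Systems

We shall build a system in which the pattern of cheap commodities at one stage of production determines which departments can produce cheaply at the next. There must be very many possible patterns, so that a department cannot usefully describe its response in advance. The patterns must also be nearly disjoint, so that little of the cost advantage is lost from stage to stage.³

*Lemma 2:* Let $N\ge2$ and $0<\eta\le1/2$. For some $w\le33\eta^{-2}\ln N$ there are subsets $S_1,\dots,S_N$ of $\{1,\dots,w\}$, of a common size $s\ge1$, such that $|S_u\cap S_v|\le\eta s$ whenever $u\ne v$.

*Proof:* Put $q=\lceil2/\eta\rceil$ and $s=\lceil12\eta^{-1}\ln N\rceil$. Divide $w=qs$ points into $s$ groups of $q$. Form each set independently by drawing one point uniformly from every group.

The size of the intersection of two given sets is binomial with mean at most $\eta s/2$. By Chernoff's inequality it exceeds $\eta s$ with probability at most $e^{-\eta s/6}\le N^{-2}$. There are fewer than $N^2$ pairs, so a suitable family exists. Finally, $q\le2.5/\eta$ and $s\le13\eta^{-1}\ln N$. ∎

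Fix such a family and put $\lambda=\beta(1-\eta)$. A "chain" consists of an index $v_0\in\{1,\dots,N\}$ and maps $f_1,\dots,f_t$ of $\{1,\dots,N\}$ into itself. It determines the indices $v_k=f_k(v_{k-1})$.

To each chain we attach a "plant." Stages $0,\dots,t$ of the plant have $w$ departments each, and stage $t+1$ has a single final department. At a stage $k\ge1$, "recipe $u$" is the activity that has no direct cost and uses $\beta/s$ units of each commodity of stage $k-1$ whose number lies in $S_u$. The lists are as follows.

- Department $j$ of stage 0 can only purchase. Its price is 0 if $j\in S_{v_0}$ and 1 otherwise.
- Department $j$ of stage $k$, where $1\le k\le t$, can purchase at price $\lambda^k$. It also has every recipe $u$ for which $j\in S_{f_k(u)}$.
- The final department can purchase at price $\lambda^{t+1}$ and has all $N$ recipes.

Assumptions (i) and (ii) hold, and no list has more than $N+1$ entries.

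*Lemma 3:* The optimal cost of the final commodity is zero. In any technology whose final department does not use recipe $v_t$, its cost is at least $\lambda^{t+1}$.

*Proof:* We claim that the optimal prices of stage $k\le t$ are 0 on $S_{v_k}$ and $\lambda^k$ elsewhere. This is true for $k=0$. Suppose it is true at stage $k-1$. At these prices recipe $v_{k-1}$ costs nothing, while any other recipe $u$ costs

$$\frac{\beta}{s}\,|S_u\setminus S_{v_{k-1}}|\,\lambda^{k-1}\ge\lambda^k. \tag{1}$$

The departments of stage $k$ that have recipe $v_{k-1}$ are exactly those in $S_{v_k}$. The others can do no better than to purchase. This proves the claim.

The same calculation applies to the final department, with $k=t+1$. Since the input prices in any technology are at least the optimal ones, both assertions follow. ∎

*Theorem 1:* Let $t\ge1$, $K\ge1$ and $N\ge5$ be integers, and let $0<\eta\le1/2$. Suppose that

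$$m\ge N+1,\qquad n\ge70\,Kt\,\eta^{-2}\ln N. \tag{2}$$

For every procedure with $t$ rounds and $B$ bits, there is a system in which the excess is at least $[\beta(1-\eta)]^{t+1}$ with probability at least $1-\sigma$, where

$$\sigma=\sqrt{\frac{tB/K+t^3\ln N}{N}}. \tag{3}$$

*Proof:* A plant has $(t+1)w+1\le70t\eta^{-2}\ln N$ departments. Form a system from $K$ plants whose chains are independent and uniformly random. Let any remaining departments only purchase, at price 1.

The lists of stage $k$ depend only on $f_k$, those of stage 0 depend only on $v_0$, and the final lists are fixed. Give the data of all even stages to one party and the data of all odd stages to another. These two parties can simulate the procedure in $t$ rounds with $B$ bits.

The choice of each final department is then a guess at $v_t$, made by the party that does not hold $f_t$. (A decision to purchase may be counted as an arbitrary guess.) By the theorem of Appendix 1, the expected fraction of correct guesses is at most $\sigma$. Hence, with probability at least $1-\sigma$, some final department fails to use recipe $v_t$. By Lemma 3 the excess is then at least $\lambda^{t+1}$.

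This probability is an average over systems, so it is reached in at least one of them. ∎

The proof allows more cooperation than the model does. The bound holds even if the enterprise is merged into two divisions, within each of which all information is shared at no cost.

> ³ Determining $v_t$ is the pointer chasing problem of communication complexity [15]. It has been used to bound the passes needed for distances in graphs by Feigenbaum et al. [6] and by Guruswami and Onak [8], and for exact cuts with very large weights by Assadi, Chen and Khanna [2]. In those constructions a pointer value is a vertex, and the whole input has at most $n^2$ arcs. Here a pointer value is a set of commodities, which permits exponentially many values at a discount factor arbitrarily close to $\beta$. The set families of Lemma 2 are classical; compare the designs of [16].

## 4. Rounds Versus Message Length

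### 1. The Cost of Saving a Round

*Theorem 2:* Fix $\beta$, $t\ge1$ and $0<\varepsilon<\beta^{t+1}$. All constants below depend only on these three numbers.

(a) There are $m_0$ and $\alpha>0$ such that, if $m_0\le m\le e^{\alpha n}$, every procedure attaining $\varepsilon$ in $t$ rounds uses $\Omega(nm/\log m)$ bits.

(b) For all $n$ and $m$, one round with $O(nm\log^2(nm))$ bits suffices to attain $\varepsilon$. So does one round with $e^{O(n)}$ bits.

(c) If $\varepsilon>\beta^{t+2}$, then $t+1$ rounds with $O(n)$ bits suffice, whatever the value of $m$.

*Proof:* For (a), choose $0<\eta\le1/2$ and $\sigma_0>0$ so small that $(1-\sigma_0)[\beta(1-\eta)]^{t+1}>\varepsilon$. Take

$$N=m-1,\qquad K=\left\lfloor \frac{n\eta^2}{70t\ln N}\right\rfloor,\qquad \alpha=\frac{\eta^2}{70t}.$$

Then $K\ge1$ and (2) holds. By Theorem 1, a procedure attaining $\varepsilon$ must have $\sigma>\sigma_0$. For $m_0$ large this gives

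$$tB/K>\sigma_0^2N-t^3\ln N\ge\sigma_0^2N/2,$$

which proves (a).

For (b) we use sampling, in the manner of Kearns and Singh [9]. Activities with $c>1$ are never cheapest at non-negative prices, and we discard them. Put $\delta=\varepsilon/(4H^2)$. For each remaining activity the department posts a number $\hat c\in[0,1]$ within $\delta/2$ of $c$. It also posts $r$ independent draws, each of which is commodity $j$ with probability $p_j/\beta$ and is blank with the remaining probability. Let $\hat p_j$ be $\beta$ times the observed frequency of $j$.

By Hoeffding's inequality, with probability at least $1-2nme^{-r\delta^2/2}$, every activity satisfies

$$|\hat c+\pi^*\hat p-c-\pi^*p|\le\delta. \tag{4}$$

Choose $r=O(\log(nm))$ so that the probability of failure is at most $\varepsilon/(2H)$. Everyone computes the optimal prices $\hat\pi$ of the posted system, and each department selects its true cheapest activity at $\hat\pi$.

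The posted system also defines a $\beta$-contraction. Hence (4) gives $\|\hat\pi-\pi^*\|\le\delta H$, and by Lemma 1(b) the excess is at most $\varepsilon/2$. If (4) fails, the excess is still at most $H$. The expected excess is therefore at most $\varepsilon$. Each activity requires $O(r\log n)$ bits.

For the second assertion of (b), each department posts its rounded value of $T_i$ at every point of a sufficiently fine grid in $[0,1]^n$. The mesh does not depend on $n$. Any number of rounds of Lemma 1(a) can then be carried out without further messages.

Part (c) is Lemma 1(a) with $y=\mathbf 1$ and $r=t+1$. ∎

Thus, in the worst case and within the stated range of $m$, there is no gradual exchange of paperwork for time. Given the number of rounds that successive approximations needs, each department posts a bounded number of bits. Given one round fewer, the average department must post nearly one bit for every activity it has, up to a logarithmic factor. For not much more than that, the whole problem could have been centralized at the outset.

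### 2. The Value of Longer Messages

We now let the lists have any finite length. Let $E(t,B)$ be the infimum of the numbers attained by procedures with $t$ rounds and $B$ bits. Long messages do improve on $\beta^{t+1}$, and the size of the improvement obeys a square root law.

*Theorem 3:* Fix $\beta$ and $t\ge1$, and put $\xi=(\ln B)/n$. There are positive constants $C_1$, $C_2$ and $\xi_0$ such that, whenever $B\ge n^8$ and $\xi\le\xi_0$,

$$\beta^{t+1}\left(1-C_1\sqrt{\xi}\right)\ \le\ E(t,B)\ \le\ \beta^{t+1}\left(1-C_2\sqrt{\frac{\xi}{\ln(1/\xi)}}\right).$$

*Proof:* For the lower bound, apply Theorem 1 with $K=1$, $N=B^3$ and $\eta=\sqrt{210t\xi}$. Then $\sigma\le2t^{3/2}/B\le2t^{3/2}\sqrt\xi$, and

$$E(t,B)\ge\beta^{t+1}\bigl(1-\sigma-(t+1)\eta\bigr).$$

For the upper bound we construct a deterministic procedure. In its first round each department posts a representative selection of the activities that are nearly cheapest at prices $\mathbf 1$. Put

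$$k=\left\lfloor\frac{\ln B}{8\ln(1/\xi)}\right\rfloor,\qquad \eta=\sqrt{\frac{k}{8n}},\qquad \tau=\frac{\beta(1-\beta)\eta}{8},\qquad \frac1\delta=\left\lceil\frac{4H}{\beta^t\tau}\right\rceil .$$

Since $B\ge n^8$ and $\ln(1/\xi)\le\ln n$, we have $k\ge1$. Consequently

$$k\ge\frac{\xi n}{16\ln(1/\xi)}. \tag{5}$$

Taking $\xi_0$ small ensures that $\eta\le1/4$ and that $n$ is large. Note also that $\delta\le\tau/2$.

Define the "overlap" of two non-negative vectors to be $\sum_j\min(p_j,p_j')$. Let $F_i$ be the set of activities of department $i$ for which

$$c+|p|\le T_i(\mathbf 1)+\tau,\qquad |p|\ge\beta/2.$$

The department chooses a maximal subset $G_i$ of $F_i$ in which the normalized vectors $p/|p|$ have pairwise overlaps less than $\eta$. It posts $u_i$, the value of $T_i(\mathbf 1)$ rounded up to a multiple of $\delta$. For each member of $G_i$ it also posts $\tilde p$, the input vector rounded down to multiples of $\delta/n$.

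By Appendix 2 and (5), for small $\xi_0$,

$$|G_i|\le\frac1\eta+\left(\frac{2en}{k}\right)^k\le\sqrt{8n}+\xi^{-2k}\le2B^{1/4}.$$

The first round therefore uses $O(B^{1/4}n^2\log n)$ bits, which is at most $B/2$.

Everyone can now compute $D=\mathbf 1-u\ge0$ and

$$y_i=\min\Bigl\{u_i,\ \min_{G_i}\,(u_i+\tau-D\tilde p)\Bigr\}.$$

We have $T(u)\le T(\mathbf 1)\le u$. For a member of $G_i$ we also have

$$T_i(u)\le c+|p|-Dp\le u_i+\tau-D\tilde p .$$

Hence $T(u)\le y\le u$, and so $T(y)\le y$. We claim that

$$y\le\pi^*+(\beta-\tau/2)\mathbf 1. \tag{6}$$

If $T_i(\mathbf 1)\le\pi_i^*+\beta-\tau$, component $i$ of (6) follows from $y_i\le u_i$. Suppose instead that $T_i(\mathbf 1)>\pi_i^*+\beta-\tau$. Let $(c,p)$ be an activity of department $i$ with $\pi_i^*=c+\pi^*p$. Then

$$\pi_i^*+\beta-\tau<T_i(\mathbf 1)\le c+|p|=\pi_i^*+|p|-\pi^*p\le\pi_i^*+\beta.$$

It follows that $c+|p|<T_i(\mathbf 1)+\tau$, that $|p|>\beta-\tau\ge\beta/2$, and that $\pi^*p<\tau$. In particular $(c,p)\in F_i$.

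By maximality, some member $p'$ of $G_i$, possibly $p$ itself, has normalized overlap at least $\eta$ with $p$. The componentwise minimum $z$ of $p$ and $p'$ then satisfies $\beta\eta/2\le|z|\le1$. Since $u\le\pi^*+(\beta+\delta)\mathbf 1$, we have $D\ge(1-\beta-\delta)\mathbf 1-\pi^*$. Therefore

$$Dp'\ge Dz\ge(1-\beta)\frac{\beta\eta}{2}-\delta-\pi^*p\ge3\tau-\delta.$$

Rounding $p'$ loses at most a further $\delta$. Thus

$$y_i\le u_i+\tau-(3\tau-2\delta)\le\pi_i^*+\beta-2\tau+3\delta\le\pi_i^*+\beta-\tau/2,$$

which proves (6).

Finally, apply Lemma 1(a) to $y$ for the remaining $t-1$ rounds. This uses $O(nt\log n)\le B/2$ bits and leaves an excess of at most

$$\beta^t(\beta-\tau/2)+\delta H\le\beta^{t+1}\left(1-\frac{(1-\beta)\eta}{32}\right).$$

By (5), $\eta^2\ge\xi/(128\ln(1/\xi))$, and the theorem follows. ∎

The upper bound shows that the loss from overlapping recipes in Section 3 is not an accident of our construction. If a department has a great many nearly cheapest activities, the optimal one must share some inputs with one of a limited number of representatives. A fall in the prices of those inputs then becomes partly visible one round early.

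### 3. Nearly Singular Systems

Successive approximations needs $O(H\ln(1/\varepsilon))$ rounds, which is many when $\beta$ is close to one. This is where a faster procedure would be most valuable.

*Theorem 4:* Let $\beta\ge1/2$, $0<\varepsilon\le1/4$, $B\ge\max(n,8)$ and $m>B^5$. Put $L=\ln(1/\varepsilon)$ and $\nu=n/\ln B$. If a procedure with $t\ge1$ rounds and $B$ bits attains $\varepsilon$, then

$$t\ \ge\ \min\left\{\frac{HL}{16},\ \frac{(\nu L^2)^{1/3}}{45},\ \frac{\nu}{1400}\right\}.$$

*Proof:* Suppose $t<\nu/1400$. Apply Theorem 1 with $K=1$, $N=B^5$ and $\eta=\sqrt{350t/\nu}\le1/2$. Since $t\le B$,

$$\sigma^2\le\frac{B^2+5B^3\ln B}{B^5}\le\frac14 .$$

Hence $2\varepsilon\ge[\beta(1-\eta)]^{t+1}$. Take logarithms and use $-\ln(1-a)\le2a$ for $0\le a\le1/2$. This gives

$$L/2\le L-\ln2\le4t/H+4t\eta.$$

Either $t\ge HL/16$ or $t\eta\ge L/16$. In the second case $t^3\ge\nu L^2/89600$, and $89600<45^3$. ∎

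When $n\ge H^3L\ln B$, the number of rounds used by successive approximations is therefore best possible up to an absolute constant. When $H\ge n^{1/3}$ and $B$ is polynomial in $n$, even $\varepsilon=1/4$ requires $\Omega((n/\log n)^{1/3})$ rounds, on systems with polynomially many activities.⁴

> ⁴ The exponent $1/3$ also occurs in Nemirovski's bound [13] for parallel minimization of general convex functions. That bound restricts the algorithm to local oracle queries, and it does not apply to arbitrary messages.

## 5. Price-Guided Procedures

For procedures of the kind considered in [12] and [18], far fewer departments are enough to force the rate $\beta$.

In a "price-guided" procedure with $t$ rounds, the center makes $t+1$ successive announcements, the last of which corresponds to the final choice in Section 1. Each announcement is one real price vector, and it may depend on all earlier replies. Every department replies with a cheapest activity. Ties are resolved by a fixed ordering of activities. The center then assigns to each department one of the activities it has reported.

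*Theorem 5:* (a) Let $n\ge t+2$. For every deterministic price-guided procedure with $t$ rounds, there is a system in which the excess is at least $\beta^{t+1}$. In this system each department has at most $n+1$ activities, and each activity has at most one input.

(b) For $0<\varepsilon<1$ and any $m$, some deterministic price-guided procedure attains $\varepsilon$ in $O(n\log(nH/\varepsilon))$ rounds.

*Proof:* For (a), let every department be able to purchase at price 1. Let $\langle j\rangle$ be the activity that uses $\beta$ units of commodity $j$ and has no direct cost.

We name commodities $a_1,\dots,a_{t+1}$ as the procedure runs. At announcement $k$, let $a_k$ be the commodity, among those not yet named, for which $\langle a_k\rangle$ is preferred at the announced prices. Department $a_k$ receives the producing activities $\langle a_1\rangle,\dots,\langle a_{k-1}\rangle$. A department that is never named receives all the activities $\langle j\rangle$.

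At announcement $k$ the lists of $a_1,\dots,a_k$ are settled. Every other department will have $\langle a_1\rangle,\dots,\langle a_k\rangle$, and it prefers $\langle a_k\rangle$ to any further producing activity it may receive. All replies are thus determined by $a_1,\dots,a_k$, and the construction is consistent.

The optimal price of $a_k$ is $\beta^{k-1}$. Some department $i$ is never named. It has $\pi_i^*=0$, because it possesses $\langle i\rangle$. But each activity it has reported is a purchase or uses a named commodity, and so costs at least $\beta^{t+1}$ in any technology.

For (b), define on $[0,1]^n$ the convex functions

$$g(x)=\max\{0,\max_i(x_i-T_i(x))\},\qquad F(x)=2nHg(x)-\sum_ix_i .$$

The replies to one announcement give the value of $F$ and a subgradient. From $x\le T(x)+g(x)\mathbf 1$ we obtain $x\le\pi^*+Hg(x)\mathbf 1$. Therefore

$$F(x)-F(\pi^*)=\sum_i\bigl[(\pi_i^*+Hg(x)-x_i)+Hg(x)\bigr]\ge\sum_i|x_i-\pi_i^*|.$$

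The values of $F$ lie in an interval of length $R\le3nH$. For a convex function with such a range on a convex body in $n$ dimensions, $k$ steps of the center of gravity method find a point within $R(1-1/e)^{k/n}$ of the minimum value ([3], Theorem 2.1). After $O(n\log(nH/\varepsilon))$ announcements we thus have $\|x-\pi^*\|\le\varepsilon/(2H)$. Lemma 1(b) completes the proof. ∎

The least number of announcements with which a deterministic price-guided procedure can attain $\varepsilon$, for lists of unrestricted length, is therefore at least $\min\{n,\ \ln\varepsilon/\ln\beta\}$. When the second term is the smaller, successive approximations meets this bound exactly, after rounding up to an integer. Otherwise part (b) meets it within a factor $O(\log(nH/\varepsilon))$.

## 6. Some Extensions

Our examples contain free goods, which [18] excludes. To remove them, fix $0<\theta<1$ and replace each direct cost $c$ by $(1-\theta)c+\theta(1-|p|)$. All direct costs become positive, and (i) and (ii) continue to hold. The unit costs of every technology change from $\pi$ to $(1-\theta)\pi+\theta\mathbf 1$, and cheapest activities correspond under the same change of prices. Every excess is multiplied by $1-\theta$, which may be as close to one as we please. With $\theta=1/2$, all optimal prices lie between $1/2$ and $1$. The lower bounds then hold for percentage errors as well, up to a constant factor in the error.

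The excess measures the loss for the least favorable final demand, but knowing the demand in advance does not help in Theorem 1. For the fixed bill of goods containing $1/K$ units of each final commodity, the proof gives an expected loss of at least $(1-\sigma)\lambda^{t+1}$. Nor does it help to let departments mix their activities. By (1), the cost of a final commodity is at least $\lambda^{t+1}$ times the weight placed on wrong activities, and these weights can be read as a randomized guess.

Three questions are left open. Logarithmic gaps remain in Theorems 2, 3 and 5. We do not know whether the exponent $1/3$ in Theorem 4 can be raised. We also do not know whether randomized price-guided procedures need a number of rounds nearly proportional to $n$ when $\beta$ is close to one and $\varepsilon$ is fixed.

## Appendix 1

### Following Several Chains at Once

The following is a version of the pointer chasing bound of Nisan and Wigderson [15], with simultaneous messages and $K$ independent chains. The proof uses the known round-by-round information argument; see [10].

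Let $K$ chains be independent and uniformly random. One party holds all the indices $v_0$ and all maps $f_k$ with $k$ even. The other holds all maps $f_k$ with $k$ odd. They exchange at most $B$ bits in $t\ge1$ simultaneous rounds, possibly with common randomness. The party that does not hold the maps $f_t$ then guesses $v_t$ for every chain.

*Theorem:* If $N\ge5$, the expected fraction of correct guesses is at most the number $\sigma$ in (3).

*Proof:* By averaging, we may fix the random string. Let $M$ be the full record of messages. Mutual information $I$ is measured in natural units, and "distance" means total variation distance.

Consider one chain. Let $Z_k$ consist of the messages of rounds $1,\dots,k$ together with $v_0,\dots,v_{k-1}$, and let $Z_0$ be empty. Given a value of $Z_k$, the data of the two parties are independent. Indeed, this value is realized exactly when a list of conditions holds, one for each message and each index, and every condition involves the data of only one party.

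Let $\Delta_k$ be the expected distance between the law of $v_k$ given $Z_k$ and the uniform law. Then $\Delta_0=0$.

Let $k\ge1$. Write $a$ for the round $k$ message of the party holding $f_k$, and $b$ for that of the other party. Thus $Z_k=(Z_{k-1},a,b,v_{k-1})$. Given $Z_{k-1}$, the pair $(f_k,a)$ is a function of the first party's data, and $(b,v_{k-1})$ is a function of the second party's data. The two pairs are therefore conditionally independent. It follows that the law of $v_k$ given $Z_k$ is the law of $f_k(j)$ given $(Z_{k-1},a)$, taken at $j=v_{k-1}$.

Let $d_j\in[0,1]$ be the distance from uniform of the law of $f_k(j)$ given $(Z_{k-1},a)$. Since $v_{k-1}$ is independent of $a$ given $Z_{k-1}$, we may replace it by a uniform index at an expected cost of at most $\Delta_{k-1}$. That is,

$$\Delta_k=\mathbb E\,d_{v_{k-1}}\le\Delta_{k-1}+\frac1N\sum_{j=1}^N\mathbb E\,d_j. \tag{7}$$

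Pinsker's inequality gives $2\,\mathbb E\,d_j^2\le I(f_k(j);Z_{k-1},a)$. The entries of $f_k$ are independent, so

$$\sum_jI(f_k(j);Z_{k-1},a)\le I(f_k;Z_{k-1},a)\le I(f_k;M)+(k-1)\ln N.$$

The last step holds because $(Z_{k-1},a)$ is determined by $M$ and $k-1$ indices. By (7) and the Cauchy–Schwarz inequality,

$$\Delta_t\le\sum_{k=1}^t\sqrt{\frac{I(f_k;M)+(k-1)\ln N}{2N}}.$$

All $Kt$ maps are independent. The sum of their informations $I(f_k;M)$ is therefore at most the entropy of $M$, which is at most $B\ln2$. By Cauchy–Schwarz again, the average of $\Delta_t$ over the chains is at most

$$\sqrt{\frac{t}{2N}\left(\frac{B\ln2}{K}+\frac{t^2\ln N}{2}\right)}\le0.6\,\sigma.$$

Given $Z_t$, the guess and $v_t$ depend on the data of different parties, and so are independent. The guess is thus correct with probability at most $1/N+\Delta_t$. For $N\ge5$ we have $1/N\le0.4\sqrt{(\ln N)/N}\le0.4\,\sigma$, and the theorem follows. ∎

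## Appendix 2

### A Bound on Nearly Disjoint Input Vectors

*Theorem:* Let $0<\eta\le1/4$, and suppose that $k=8\eta^2n$ is an integer. A family of probability vectors on $n$ points whose pairwise overlaps are less than $\eta$ has at most $1/\eta+(2en/k)^k$ members.

*Proof:* Put $a=1/(8\eta n)$, so that $ka=\eta$. Call a component "light" if it is at most $a$, and "heavy" otherwise.

Suppose that $R$ members have at least half their mass in light components. Let $q^1,\dots,q^R$ be their light parts. Each has inner product at most $a$ with itself. Two different ones have inner product at most $a\eta$, because $q_jq_j'\le a\min(q_j,q_j')$. The sum of all $R$ has total mass at least $R/2$, so its squared Euclidean length is at least $R^2/(4n)$. Hence

$$\frac{R^2}{4n}\le Ra+R^2a\eta=Ra+\frac{R^2}{8n},$$

which gives $R\le1/\eta$.

Every other member $p$ has more than half its mass in heavy components. Form the multiset in which $j$ appears $\lfloor p_j/a\rfloor$ times. For a heavy component this multiplicity is at least $p_j/(2a)$. The multiset therefore has at least $1/(4a)\ge k$ elements. Select $k$ of them.

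Two members with the same selection would have overlap at least $ka=\eta$, so the selections are distinct. Since $k\le n$, their number is at most $\binom{n+k-1}{k}\le(2en/k)^k$. ∎

## References

1. Assadi, S., "Combinatorial Auctions Do Need Modest Interaction," *ACM Conference on Economics and Computation*, 2017.
2. Assadi, S., Chen, Y. and Khanna, S., "Polynomial Pass Lower Bounds for Graph Streaming Algorithms," *ACM Symposium on Theory of Computing*, 2019.
3. Bubeck, S., "Convex Optimization: Algorithms and Complexity," *Foundations and Trends in Machine Learning*, v. 8, 2015.
4. Dobzinski, S., Nisan, N. and Oren, S., "Economic Efficiency Requires Interaction," *ACM Symposium on Theory of Computing*, 2014.
5. Fearnley, J., "Exponential Lower Bounds for Policy Iteration," *International Colloquium on Automata, Languages and Programming*, 2010.
6. Feigenbaum, J., Kannan, S., McGregor, A., Suri, S. and Zhang, J., "Graph Distances in the Data-Stream Model," *SIAM Journal on Computing*, v. 38, 2008.
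7. Goyal, V. and Grand-Clément, J., "A First-Order Approach to Accelerated Value Iteration," *Operations Research*, v. 71, 2023.
8. Guruswami, V. and Onak, K., "Superlinear Lower Bounds for Multipass Graph Processing," *Algorithmica*, v. 76, 2016.
9. Kearns, M. and Singh, S., "Finite-Sample Convergence Rates for Q-Learning and Indirect Algorithms," *Advances in Neural Information Processing Systems*, v. 11, 1999.
10. Klauck, H., Nayak, A., Ta-Shma, A. and Zuckerman, D., "Interaction in Quantum Communication," *IEEE Transactions on Information Theory*, v. 53, 2007.
11. Lee, J. and Ryu, E. K., "Accelerating Value Iteration with Anchoring," *Advances in Neural Information Processing Systems*, v. 36, 2023.
12. Malinvaud, E., "Decentralized Procedures for Planning," in Malinvaud, E. and Bacharach, M. O. L. (eds.), *Activity Analysis in the Theory of Growth and Planning*, Macmillan, 1967.
13. Nemirovski, A., "On Parallel Complexity of Nonsmooth Convex Optimization," *Journal of Complexity*, v. 10, 1994.
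14. Nisan, N. and Segal, I., "The Communication Requirements of Efficient Allocations and Supporting Prices," *Journal of Economic Theory*, v. 129, 2006, 192–224.
15. Nisan, N. and Wigderson, A., "Rounds in Communication Complexity Revisited," *SIAM Journal on Computing*, v. 22, 1993.
16. Nisan, N. and Wigderson, A., "Hardness vs Randomness," *Journal of Computer and System Sciences*, v. 49, 1994.
17. Puterman, M. L., *Markov Decision Processes*, Wiley, 1994.
18. Weitzman, M., "On Choosing an Optimal Technology," *Management Science*, v. 13, no. 5, January 1967.
19. Zhong, H. and Ye, Y., "Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy," arXiv:2609.40147, 2026.
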